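\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\Reff}{R_{\mathrm{eff}}}
\newcommand{\bl}{\bar\ell}

\title{The Cost of Estimating Hitting Times From Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hitting time $H(u,v)$ is the expected length of a random walk that starts at $u$ and stops at $v$. \citet{haris} estimate it by sampling walks, prove a lower bound for the estimator that averages their lengths, and ask for universal lower bounds. We prove such bounds for all estimators that explore an unweighted graph only through random walks from $u$ and $v$, and we give estimators that match them up to at most logarithmic factors.

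We first count complete walks from $u$ to $v$. On $n$-vertex graphs, $\Theta(n^3/\varepsilon)$ walks are necessary and sufficient for additive error $\varepsilon$, for all $2^{-n/20}\le\varepsilon\le cn^3$. This is the square root of what averaging needs. More generally, suppose there are at most $m$ edges and all hitting times to $v$ are at most $\sigma$, where $Cm/n\le\sigma\le 2nm$. For $2^{-n/20}\le\varepsilon\le c\sigma$, the optimal number of walks is
\[
\min\big\{\sigma^2/\varepsilon^2,\ (nm\sigma^3)^{1/4}/\varepsilon\big\}
\]
up to a factor $O(\sqrt{\log n})$, and up to a constant factor if $\sigma\ge(m/n)\ln^2n$.

We then count steps, and let the algorithm start and stop walks adaptively. Given the number of edges $m$ and a mixing time bound $C\le\tau\le m^2$, the optimal number of steps is
\[
\widetilde\Theta\big(\min\big\{\tau^3/(\pi(v)\varepsilon)^2,\ \tau^{4/3}(m/\varepsilon)^{2/3},\ m\sqrt\tau\big\}\big),
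\]
provided $\deg(v)\le m/C$ and $\varepsilon\le cm\min\{\sqrt\tau,\tau/\deg(v)\}$. Here $\pi$ is the stationary distribution and $c,C$ are absolute constants.
\end{abstract}

\section{Introduction}
Random walks are often the only practical way to look at a large network. A walk is cheap to simulate, and sometimes recorded trajectories are all the data there is. It is therefore natural to ask how much walking is needed to learn a given statistic of the graph.

We study this question for the \emph{hitting time} $H(u,v)$ of the simple random walk on an unweighted graph with $n$ vertices and $m$ edges. \citet{haris} analyze three estimators with additive error $\varepsilon$, all of which run walks from $u$ or $v$. If the mixing time is at most $\tau$, their bounds on the number of steps are
\begin{equation}\label{eq:prior}
\widetilde O\Big(\frac{\tau^3}{\|\pi\|_2^6\,\pi(v)^2\varepsilon^2}\Big),\qquad
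\widetilde O\Big(\frac{\tau^4}{\pi(v)^2\varepsilon^2}\Big),\qquad
\widetilde O\Big(\frac{\tau^3}{\pi(v)^3\varepsilon^2}\Big)
\end{equation}
for a meeting time algorithm, a spectral cutoff algorithm and walk sampling, respectively. Walk sampling averages the lengths of $\widetilde O(\tau^2/(\pi(v)\varepsilon)^2)$ walks from $u$ to $v$. In their Section~5 they ask whether fewer walks could be aggregated into a good estimate. They exhibit a barbell graph, with $2n$ vertices accessible to the walks, on which the average needs $\Omega(n^6/\varepsilon^2)$ samples. That theorem concerns only the average, and they leave universal lower bounds open.

In this paper we find how far these results can be improved by any method that uses such walks. Averaging turns out to be far from optimal. The same walks, aggregated differently, give the exact answer on the barbell after $O(\log n)$ samples. The reason is that frequently visited vertices of an unweighted graph become known exactly, so only the rarely visited ones cause error. Our upper bounds use reversibility to limit that error. Our lower bounds hide independent bits at the ends of long paths, where each bit is expensive for a walk to read.

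\paragraph{Related work}
Local estimation of the effective resistance was studied by \citet{peng}, and then by \citet{yangtang}, \citet{cww} and \citet{kwy}. The closest result is due to \citet{cwy}. For spectral gap at least $1/\tau$ and small additive error $\delta$, they show that
\begin{equation}\label{eq:cwy}
\widetilde\Theta\big(\min\{m,\ \tau\delta^{-2/3},\ \tau^3/(\delta\min\{\deg u,\deg v\})^2\}\big)
\end{equation}
adjacency-list queries are necessary and sufficient. The exponent $2/3$ comes from bidirectional estimation \citep{banerjee,cww}, in which a deterministic push phase reads adjacency lists of its choice. Our second estimator uses the same bidirectional identity, but it must build its first phase from the edges that the walks happen to reveal. We show that this restriction costs a factor $\tau^{1/3}$ in the middle term of \eqref{eq:cwy}, up to logarithms. Our lower bound therefore cannot follow from an adjacency-list lower bound.

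\citet{bop} study estimation from the trajectories of walks, with the graph size and the mixing time as targets. We take from them the use of long paths to slow walks down. Hiding bits in degree-preserving edge swaps is also standard, and appears in \citet{cwy}. \citet{cheikhi} quantify the gain from pooling trajectories of a general Markov reward process, where the error after $r$ trajectories remains of order $r^{-1/2}$. Summing the observed part of a population exactly and sampling only the remainder is an old idea in survey sampling \citep{raj}. Finally, we control covering through the Gaussian free field, following \citet{dlp}.

\paragraph{Our Results}
Let $\sigma$ be an upper bound on $\max_xH(x,v)$, and define
\[
\Psi=\min\Big\{\frac{\sigma^2}{\varepsilon^2},\ \frac{(nm\sigma^3)^{1/4}}{\varepsilon}\Big\},
\qquad
\Phi=\min\Big\{\frac{\tau^3}{\pi(v)^2\varepsilon^2},\ \tau^{4/3}\Big(\frac m\varepsilon\Big)^{2/3},\ m\sqrt\tau\Big\}.
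\]
\begin{enumerate}
\item Every rule for aggregating complete walks needs $\Omega(\Psi)$ of them, for $Cm/n\le\sigma\le2nm$ and $2^{-n/20}\le\varepsilon\le c\sigma$ (Theorem~\ref{thm:lower-walks}).
\item In this range, a simple rule needs $O(\Psi\sqrt{\log n})$ walks, and only $O(\Psi)$ if $\sigma\ge(m/n)\ln^2n$ (Theorem~\ref{thm:upper-walks}). The worst case over $n$-vertex graphs is thus $\Theta(n^3/\varepsilon)$ (Corollary~\ref{cor:n3}).
\item Every algorithm that only runs walks from $u$ and $v$ needs $\Omega(\Phi)$ steps, for $C\le\tau\le m^2$, $\deg v\le m/C$ and $\varepsilon\le cm\min\{\sqrt\tau,\tau/\deg v\}$ (Theorem~\ref{thm:lower-steps}).
\item In this range, $\widetilde O(\Phi)$ steps suffice when $m$ and $\tau$ are known (Theorem~\ref{thm:upper-steps}). For example, take $\varepsilon=1$, a target of bounded degree and polylogarithmic $\tau$. The best bound in \eqref{eq:prior} is then $\widetilde O(m^2)$, and the optimum is $\widetilde\Theta(m^{2/3})$.
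\end{enumerate}

\section{Preliminaries}
All graphs $G=(V,E)$ are finite, simple, connected and unweighted. We write $d_x$ for the degree of $x$, $(X_t)$ for the simple random walk, $P$ for its transition matrix and $\pi(x)=d_x/(2|E|)$ for its stationary distribution. Let $T_A=\min\{t\ge0:X_t\in A\}$ and $H(x,v)=\E_xT_v$. The notation $\widetilde O$ hides factors polylogarithmic in $m$ and in the inverse accuracy.

\begin{definition}[Complete Walks]
A \textbf{complete walk} is the vertex sequence $X_0,\dots,X_{T_v}$ of a walk with $X_0=u$. An \textbf{aggregation rule} is a possibly randomized map from a fixed number of independent complete walks to a real number. The class $\mathcal G(n,m,\sigma)$ consists of the triples $(G,u,v)$ in which $G$ has at most $n$ vertices and at most $m$ edges, and $H(x,v)\le\sigma$ for all $x$.
\end{definition}
Vertices that can be reached from $u$ only through $v$ affect neither the complete walks nor $H(u,v)$. They may be deleted before $n$, $m$ and $\sigma$ are measured.

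\begin{definition}[Walk Algorithms]
A \textbf{walk algorithm} may place new tokens on $u$ and $v$ at any time, at no cost. In one \textbf{step} it chooses a token, based on everything it has seen, and moves it to a uniformly random neighbor. It sees the name and the degree of every vertex that a token occupies.
\end{definition}
All three algorithms of \citet{haris} are walk algorithms.

The following facts are standard \citep{aldousfill,levinperes}. Let $\tmix$ be the least $t$ with $\max_x\|P^t(x,\cdot)-\pi\|_{TV}\le1/4$. For an integer $\tau\ge\tmix$,
\begin{equation}\label{eq:decay}
\|P^t(x,\cdot)-P^t(y,\cdot)\|_{TV}\le2^{-\lfloor t/\tau\rfloor}
\quad\text{and}\quad
\|P^t(x,\cdot)-\pi\|_{TV}\le2^{-\lfloor t/\tau\rfloor}.
\end{equation}
Every irreducible aperiodic chain satisfies
\begin{equation}\label{eq:series}
H(x,v)=\frac1{\pi(v)}\sum_{t\ge0}\big(P^t(v,v)-P^t(x,v)\big).
\end{equation}
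In particular, one may always take $\sigma=2\tmix/\pi(v)$.

\begin{definition}[Green's Function]
For the target $v$, let $g(x,y)=\E_x|\{t<T_v:X_t=y\}|/d_y$, and write $R_x=\Reff(x,v)$.
\end{definition}
The function $g(x,\cdot)$ is the voltage of the unit current from $x$ to $v$, with $v$ grounded. It is harmonic outside $\{x,v\}$ and changes by at most $1$ across an edge. Moreover,
\begin{equation}\label{eq:green}
g(x,y)=g(y,x)=\Pr\nolimits_x[T_y<T_v]\,R_y,
\end{equation}
\begin{equation}\label{eq:sum}
H(x,v)=\sum_yd_y\,g(x,y)=\sum_{\{y,y'\}\in E}\big(g(x,y)+g(x,y')\big).
\end{equation}
Finally, let $f\ge0$ and $Z=\sum_{t<N}f(X_t)$, where $N$ is a constant or $N=T_v$. Since $Z^2\le2\sum_{t<N}f(X_t)\sum_{t\le t'<N}f(X_{t'})$, the Markov property gives
\begin{equation}\label{eq:moment}
\E_xZ^2\le2\,\E_xZ\cdot\max_y\E_yZ.
\end{equation}
Two further published results that we use are stated in Appendix~\ref{app:prelim}.

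\section{Hitting Times via Complete Walks}
Our first estimator uses one batch of walks to find a set $S$ of vertices whose neighbors have all been seen. It computes the expected time to leave $S$ exactly, and uses a second batch to estimate the time that remains. It does not need to see degrees, or to know $m$ or $\sigma$.

\begin{algorithm}[h]
\caption{Aggregating Complete Walks}\label{alg:walks}
\textbf{Input:} Two batches of $r$ complete walks, an upper bound $n$ on $|V|$\\
Let $\lambda\gets\lceil\ln(40n^3)\rceil$\\
In the first batch, let $N_x$ be the number of moves out of $x$, and $\mathcal N_x$ the set of their endpoints\\
Let $S\gets\{x\ne v:N_x\ge\lambda(|\mathcal N_x|+1)\}$\\
Solve $e(x)=1+|\mathcal N_x|^{-1}\sum_{y\in\mathcal N_x}e(y)$ for $x\in S$, with $e=0$ outside $S$\\
Let $Z_i$ be the number of steps that walk $i$ of the second batch takes after its first visit to $V\setminus S$\\
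\Return{$\widehat H=e(u)+\frac1r\sum_{i=1}^rZ_i$}
\end{algorithm}

The linear system has a unique solution, because the observed moves lead from each vertex of $S$ to $v$. For the analysis only, we let each visit to a vertex $x$ last an independent exponential time of rate $d_x$. Let $\Lambda_x$ be the total time that the first batch spends at $x\ne v$. We first check that $S$ is identified correctly.

\begin{lemma}\label{lem:good}
There is an event $\mathcal E$, independent of the second batch and of probability at least $19/20$, on which (a) $\mathcal N_x$ is the full neighborhood of $x$ for every $x\in S$, and (b) every $x\neq v$ with $\Lambda_x\ge8\lambda$ lies in $S$.
\end{lemma}
\begin{proof}
Generate the first batch from an i.i.d.\ sequence of moves and an i.i.d.\ sequence of holding times at each vertex.

If (a) fails at $x$, then for some $j<d_x$ the first $\lambda(j+1)$ moves out of $x$ have at most $j$ distinct endpoints. When $i\le j$ endpoints have appeared, the next is new with probability $1-i/d_x\ge1-i/(j+1)$. By comparison with collecting $j+1$ coupons, this failure has probability at most $(j+1)e^{-\lambda}$. The sum over $x$ and $j$ is at most $n^3e^{-\lambda}$.

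If (b) fails at $x$, then $N_x<N:=2\lambda d_x$, so the first $N$ holding times at $x$ sum to at least $8\lambda$. Equivalently, $N$ exponentials of mean one sum to at least $4N$. This has probability at most $2^Ne^{-2N}\le e^{-\lambda}$. The total failure probability is at most $2n^3e^{-\lambda}\le1/20$.
\end{proof}

Write $\psi=g(u,\cdot)$. A walk leaves $S$ either at a vertex of low voltage $\psi$ or at one of high voltage. The first case contributes little to the hitting time.

\begin{lemma}\label{lem:low}
Let $\theta>0$ and $D=\{x:\psi(x)\le\theta\}$. Then $\E_u[T_v-T_D]\le2m\theta$.
\end{lemma}
\begin{proof}
Note that $v\in D$. Let $F(y)=\E_u\,g(X_{T_D},y)$. Then $d_yF(y)$ is the expected number of visits to $y$ during $[T_D,T_v)$. Hence $F\le\psi$, and so $F\le\theta$ on $D$. As a mixture of the functions $g(x,\cdot)$ with $x\in D$, the function $F$ is harmonic outside $D$. The maximum principle gives $F\le\theta$ everywhere. Thus $\E_u[T_v-T_D]=\sum_yd_yF(y)\le2m\theta$.
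\end{proof}

For the second case we show that vertices of high resistance are covered in large groups.

\begin{lemma}\label{lem:block}
Let $Q=\{x_0,\dots,x_s\}$, where consecutive vertices are adjacent and repetitions are allowed. Suppose that $z\in Q\setminus\{v\}$ satisfies $s\le2^{-14}R_z$. Then:
\begin{enumerate}
\item[(a)] $\Pr_u[T_Q<T_v]\le2\Pr_u[T_z<T_v]$.
\item[(b)] With probability at least $1/2$, a walk from $z$ spends time at least $R_z/16$ at every vertex of $Q$ before it hits $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:block}.
\end{proof}

\begin{lemma}\label{lem:high}
Let $\ell\ge512\lambda$ and $B=\{x:\psi(x)>\ell/r,\ \Lambda_x<8\lambda\}$. Let $q$ be the probability, given $B$, that a fresh complete walk visits $B$. Then $\E q=O(n/(\ell r))$.
\end{lemma}
\begin{proof}
Put $\rho_j=2^{-j}\ell$. Partition $\{x:\psi(x)>\ell/r\}$ into the class $A_0$, where $R_x\ge\rho_0$, and the classes $A_j$ for $j\ge1$, where $\rho_j\le R_x<2\rho_j$.

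Fix a nonempty class $A_j$. Resistances are at most $n$, so $\rho_j\le n$. A depth-first tour of a spanning tree has fewer than $2n$ positions. Cut it into blocks of $\lfloor2^{-14}\rho_j\rfloor+1$ consecutive positions, the last possibly shorter. There are $O(n/\rho_j)$ blocks.

For each block $Q$ that meets $A_j$, choose $z\in Q\cap A_j$. Lemma~\ref{lem:block} applies to $Q$ and $z$. Let $p=\Pr_u[T_z<T_v]=\psi(z)/R_z$. Each walk of the first batch spends time at least $R_z/16$ at every vertex of $Q$ with probability at least $p/2$. By a Chernoff bound, at least $rp/4$ walks do so, except with probability $e^{-rp/16}$. In that case every $x\in Q$ has
\[
\Lambda_x\ge rpR_z/64=r\psi(z)/64>\ell/64\ge8\lambda,
\]
so $Q$ misses $B$. A fresh walk visits $Q$ with probability at most $2p$. The probability that it visits $Q\cap B$ is therefore at most
\[
2p\,e^{-rp/16}\le(24/r)\,e^{-rp/32}.
\]
For $j\ge1$ we have $rp>\ell/R_z>2^{j-1}$. Summing over blocks and classes gives
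\[
\E q=O\Big(\frac n{\ell r}\Big)\Big(1+\sum_{j\ge1}2^je^{-2^j/64}\Big)=O\Big(\frac n{\ell r}\Big).\qedhere
\]
\end{proof}

Balancing the two cases gives our first theorem.

\begin{theorem}\label{thm:upper-walks}
Let $(G,u,v)\in\mathcal G(n,m,\sigma)$ and $\varepsilon>0$. For an absolute constant $C_0$, Algorithm~\ref{alg:walks} satisfies $|\widehat H-H(u,v)|\le\varepsilon$ with probability at least $9/10$ whenever
\[
r\ge C_0\min\Big\{\frac{\sigma^2}{\varepsilon^2},\ \frac{(nm\sigma^3)^{1/4}+\sqrt{m\sigma\ln n}}{\varepsilon}\Big\}.
\]
The right side is $O(\Psi)$ if $\sigma\ge(m/n)\ln^2n$, and $O(\Psi\sqrt{\ln n})$ if $\sigma\ge m/n$.
\end{theorem}
\begin{proof}
Condition on an outcome of the first batch in $\mathcal E$, and let $\zeta=T_{V\setminus S}$ for a fresh walk. By Lemma~\ref{lem:good}(a) we have $e(u)=\E_u\zeta$, so $\widehat H$ is unbiased. Applying \eqref{eq:moment} with $f=1$ at time $\zeta$, its variance is at most $(2\sigma/r)\,\E_u[T_v-\zeta]$.

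Clearly $\E_u[T_v-\zeta]\le\sigma$. For a second bound, take $\ell=\sqrt{n\sigma/m}+512\lambda$ and $\theta=\ell/r$. If $\psi(X_\zeta)\le\theta$, then $T_v-\zeta\le T_v-T_D$. Otherwise $X_\zeta\in B$ by Lemma~\ref{lem:good}(b), and the expected remaining time is at most $\sigma$. So Lemma~\ref{lem:low} gives $\E_u[T_v-\zeta]\le2m\ell/r+\sigma q$. We average over the first batch and use Lemma~\ref{lem:high}:
\[
\E\big[(\widehat H-H(u,v))^2;\,\mathcal E\big]
\le\frac{2\sigma}r\min\Big\{\sigma,\ O\Big(\frac{m\ell+\sigma n/\ell}r\Big)\Big\}
=O\Big(\min\Big\{\frac{\sigma^2}r,\ \frac{\sqrt{nm\sigma^3}+m\sigma\ln n}{r^2}\Big\}\Big).
\]
For large $C_0$ this is at most $\varepsilon^2/20$. Markov's inequality finishes the proof.
\end{proof}

\begin{remark}
In the barbell of \citet{haris}, the walks see a path with $n$ vertices from $u$ to $v$, and an $n$-clique joined to $u$ by an edge. Each of these vertices $x\ne v$ has $R_x\ge1$, and by \eqref{eq:green} it is visited with probability at least $1/2$. Once $x$ is visited, the total time spent there is exponential with mean $R_x$. So $r=O(\log n)$ walks make all $\Lambda_x\ge8\lambda$ with probability at least $19/20$. Algorithm~\ref{alg:walks} then returns $H(u,v)$ exactly, with probability at least $9/10$ overall.
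\end{remark}

\section{Hitting Times via Short Walks}
Complete walks can be long. To save steps, we truncate the series \eqref{eq:series}, as \citet{haris} do. In this section $G$ has exactly $m$ edges, and the algorithm knows $m$ and an integer $\tau\ge\tmix$. Define
\[
\gamma_N(x,y)=\sum_{t<N}\frac{P^t(x,y)}{d_y},\qquad
L=\tau\big\lceil\log_2\big(8m\tau\max\{1,1/\varepsilon\}\big)\big\rceil.
\]
By reversibility, $\gamma_N$ is symmetric. From \eqref{eq:decay}, \eqref{eq:series} and $\pi\ge1/(2m)$ we get
\begin{equation}\label{eq:trunc}
\big|H(u,v)-2m\big(\gamma_L(v,v)-\gamma_L(v,u)\big)\big|\le\frac\varepsilon2
\qquad\text{and}\qquad
\min_y\gamma_{2L}(v,y)\ge\frac L{4m}.
\end{equation}
The second bound holds because $P^t(v,y)\ge\pi(y)/2$ for $t\ge L$. Our algorithm uses the parameters
\[
\Gamma=\max\{2\sqrt{2L},\,2L/m\},\qquad\beta=(1+\Gamma)\ln(40m),
\]
\[
r=1+\Big\lfloor\min\Big\{5120\Big(\frac{mL}{d_v\varepsilon}\Big)^2,\ 11\Big(\frac{m\beta}\varepsilon\Big)^{2/3},\ \frac{4m\beta}L\Big\}\Big\rfloor.
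\]

\begin{algorithm}[h]
\caption{Estimating the Hitting Time From Short Walks}\label{alg:steps}
\textbf{Input:} Vertices $u,v$, number of edges $m$, mixing time bound $\tau$, accuracy $\varepsilon$\\
Run $r$ walks of $2L$ steps from $v$\\
Let $S$ be the set of vertices $x$ that these walks leave along all $d_x$ edges\\
With $\zeta=T_{V\setminus S}$, compute $f_t(x)\gets\Pr_v[\zeta<L-t,\ X_\zeta=x]/d_x$ for $0\le t<L$\\
\For{$w\in\{u,v\}$}{
Compute $\alpha_w\gets\sum_{t<L}\Pr_v[X_t=w,\ t<\zeta]/d_w$\\
Run $r$ fresh walks of $L$ steps from $w$, and let $Y_w$ be the average of $\sum_{t<L}f_t(X_t)$\\
}
\Return{$\widehat H=2m(\alpha_v+Y_v-\alpha_u-Y_u)$}
\end{algorithm}

Computing $f_t$ and $\alpha_w$ takes no further steps. They depend only on the neighborhoods of vertices in $S$ and on degrees that have already been seen.

We need a bound on how often a walk repeats an edge. For lazy walks it is known \citep{op}; we include a proof for the non-lazy walk.

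\begin{lemma}\label{lem:return}
For all $x,y$ and $N$, we have $\gamma_N(x,y)\le\max\{2\sqrt N,\,N/m\}$.
\end{lemma}
\begin{proof}
Let $F=\gamma_N(x,\cdot)$. For an edge $\{a,b\}$, the difference $F(a)-F(b)$ is the expected net number of crossings from $a$ to $b$ in $N$ steps. Suppose it is positive, and let $A=\{F\ge F(a)\}$. Every edge leaving $A$ has positive expected net crossings, and their total is at most $1$. Hence $F(a)-F(b)\le1$.

So $F\ge F(y)/2$ on the ball of radius $F(y)/2$ around $y$. This ball is all of $V$ or has at least $F(y)/2$ vertices. Therefore $N=\sum_ad_aF(a)\ge\frac12F(y)\min\{2m,F(y)/2\}$.
\end{proof}

\begin{lemma}\label{lem:explored}
With probability at least $19/20$, every $y\notin S$ has $\gamma_{2L}(v,y)\le\beta/r$.
\end{lemma}
\begin{proof}
One walk of $2L$ steps crosses a directed edge $(y,y')$ an expected $\gamma_{2L}(v,y)$ times. Given that it crosses at all, the expected number of crossings is at most $1+\Gamma$, by Lemma~\ref{lem:return}. So it crosses with probability at least $\gamma_{2L}(v,y)/(1+\Gamma)$. If $\gamma_{2L}(v,y)>\beta/r$, all $r$ walks miss the edge with probability at most $1/(40m)$. Take a union bound over the $2m$ directed edges.
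\end{proof}

\begin{theorem}\label{thm:upper-steps}
Suppose that $G$ has $m$ edges and $\tmix\le\tau\le m^2$. For every $\varepsilon>0$, Algorithm~\ref{alg:steps} takes $\widetilde O(\tau+\Phi)$ steps and satisfies $|\widehat H-H(u,v)|\le\varepsilon$ with probability at least $9/10$.
\end{theorem}
\begin{proof}
The algorithm takes $4rL$ steps. Since $L=\widetilde O(\tau)$ and $\beta=\widetilde O(\sqrt\tau)$, this is $\widetilde O(\tau+\Phi)$.

Condition on a set $S$ as in Lemma~\ref{lem:explored}. We split a walk from $v$ at time $\zeta$ and use $P^t(x,w)/d_w=P^t(w,x)/d_x$:
\[
\gamma_L(v,w)-\alpha_w
=\sum_{s+t<L}\sum_x\Pr\nolimits_v[\zeta=s,X_\zeta=x]\,\frac{P^t(x,w)}{d_w}
=\sum_{t<L}\E_wf_t(X_t)=\E Y_w.
\]
By \eqref{eq:trunc}, the bias of $\widehat H$ is at most $\varepsilon/2$.

For the variance, let $Z=\sum_{t<L}f_0(X_t)$ and $U=\max_y\E_yZ$. Since $0\le f_t\le f_0$, inequality \eqref{eq:moment} gives $\operatorname{Var}Y_w\le2U^2/r$. Hence $\operatorname{Var}\widehat H\le16m^2U^2/r$. For every $y$, reversibility gives
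\[
\E_yZ=\sum_x\Pr\nolimits_v[\zeta<L,X_\zeta=x]\,\gamma_L(x,y)\le\gamma_{2L}(v,y).
\]
This yields three bounds on $U$.
\begin{itemize}
\item Since $\gamma_{2L}(v,y)=\gamma_{2L}(y,v)\le2L/d_v$, we have $U\le2L/d_v$.
\item The function $f_0$ vanishes on $S$. By the strong Markov property at $T_{V\setminus S}$, it suffices to consider starting vertices $y\notin S$. So $U\le\beta/r$.
\item If $r>4m\beta/L$, then \eqref{eq:trunc} forces $S=V$, and $U=0$.
\end{itemize}
These correspond to the three terms in the definition of $r$. Whichever term is smallest, we obtain $r\ge1280m^2U^2/\varepsilon^2$. Thus $\operatorname{Var}\widehat H\le\varepsilon^2/80$, and $\widehat H$ is within $\varepsilon/2$ of its mean with probability at least $19/20$.
\end{proof}

\section{The Limits of Walk-Based Estimation}
We now show that neither estimator can be improved by more than logarithmic factors. Both proofs use two hubs joined by $k$ \emph{switches}. Each switch hides one bit at distance $\ell$ from the hubs, and the hitting time reveals the sum of the bits. The details are in Appendix~\ref{app:lower}. Below, $C$ is a sufficiently large absolute constant and $c>0$ is a sufficiently small one.

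\begin{theorem}\label{thm:lower-walks}
Let $n\le m\le n^2$, $Cm/n\le\sigma\le2nm$ and $2^{-n/20}\le\varepsilon\le c\sigma$. Suppose that an aggregation rule estimates $H(u,v)$ within $\varepsilon$, with probability at least $2/3$, on every instance in $\mathcal G(n,m,\sigma)$. Then it uses $\Omega(\Psi)$ complete walks. This holds even if the rule is given the vertex set and all degrees.
\end{theorem}

Up to constants, the range of $\sigma$ is the whole possible range. Indeed, a graph with exactly $n$ vertices and $m$ edges has $2m/n-1\le\max_xH(x,v)\le2nm$. Some lower limit on $\varepsilon$ is needed, because Algorithm~\ref{alg:walks} becomes exact when $r$ is large enough in terms of $n$. Taking $\sigma=2nm$ in Theorems~\ref{thm:upper-walks} and~\ref{thm:lower-walks} gives the following.

\begin{corollary}\label{cor:n3}
Let $C\le n\le m\le n^2$ and $2^{-n/20}\le\varepsilon\le cnm$. On graphs with at most $n$ vertices and $m$ edges, the optimal number of complete walks is $\Theta(nm/\varepsilon)$. With no restriction on the edges (that is, $m=n^2$), it is $\Theta(n^3/\varepsilon)$.
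\end{corollary}

\begin{remark}
Attach $m$ triangles to $v$ in the hard instances. This changes neither the complete walks nor $H(u,v)$. It gives $\pi(v)\ge1/4$, and $\tmix=O(\sigma)$ by Lemma~\ref{lem:mix}. Now $\Psi=\sigma^2/\varepsilon^2$ once $n$ and $m$ are large enough. So if the size of the graph is unrestricted, the bound $\Omega(\tmix^2/(\pi(v)\varepsilon)^2)$ of \citet{haris} extends from the average to every aggregation rule.
\end{remark}

\begin{theorem}\label{thm:lower-steps}
Let $m,d,\tau$ be integers with $C\le\tau\le m^2$ and $1\le d\le m/C$, and let $0<\varepsilon\le cm\min\{\sqrt\tau,\tau/d\}$. Suppose that a walk algorithm estimates $H(u,v)$ within $\varepsilon$, with probability at least $2/3$, on every graph with $m$ edges, $d_v=d$ and $\tmix\le\tau$. Then on some such graph it takes $\Omega(\Phi)$ steps in expectation. This holds even if the algorithm is given the vertex set and all degrees.
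\end{theorem}

In this range $\Phi\ge\tau$, so Theorem~\ref{thm:upper-steps} matches the lower bound up to logarithmic factors.

\subsection{A Consequence for Effective Resistance}
\begin{corollary}\label{cor:er}
Let $m\ge C$, $C\le\tau\le m^2$ and $0<\delta\le c\sqrt\tau/2$. On graphs with $m$ edges and $\tmix\le\tau$, the optimal number of steps for a walk algorithm that knows $m$ and $\tau$ to estimate $\Reff(u,v)$ within $\delta$ is
$\widetilde\Theta(\min\{\tau^{4/3}\delta^{-2/3},\,m\sqrt\tau\})$.
\end{corollary}
\begin{proof}
For the upper bound, run Algorithm~\ref{alg:steps} in both directions with $\varepsilon=m\delta$, and use $2m\Reff(u,v)=H(u,v)+H(v,u)$.

For the lower bound, take the instances of Appendix~\ref{app:steps} with $d=1$ and $\varepsilon=2m\delta$. In the notation used there, $\Reff(u,v)=2+\bl/(k+2s)$. By \eqref{eq:Hsteps}, $H(u,v)$ is a known affine function of $\Reff(u,v)$ with slope at most $2m$. An estimate of the resistance therefore gives $H(u,v)$ within $\varepsilon$. For these parameters the first term of $\Phi$ is at least the second, so $\Omega(\Phi)$ is the claimed bound.
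\end{proof}

These graphs have spectral gap $\Omega(1/\tau)$. By \eqref{eq:cwy}, $\widetilde O(\min\{\tau\delta^{-2/3},m\})$ adjacency-list queries suffice for small $\delta$. Walks are thus more expensive by a factor of at least $\tau^{1/3}$, up to logarithms.

\section*{Limitations}
We count walks and steps, not arithmetic operations. Our estimators store the explored subgraph and process it in polynomial time, and they rely on the graph being unweighted. The lower bounds do not cover algorithms that read adjacency lists of their choice or start walks at other vertices. The hard graphs have unbounded maximum degree. Logarithmic gaps remain for the number of steps, and for the number of walks when $\sigma<(m/n)\ln^2n$.

\section{Conclusion}
We determined how many complete walks and how many steps are needed to estimate a hitting time in an unweighted graph, in the stated parameter ranges and up to the gaps just listed. In both settings the Monte Carlo rate $\varepsilon^{-2}$ is optimal at coarse accuracy and can be beaten at fine accuracy. It remains open to remove the logarithmic factors and to find the optimal step count on graphs of bounded degree.

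\begin{thebibliography}{99}
\bibitem[Adler and Taylor(2007)]{adler} R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem[Aldous and Fill(2002)]{aldousfill} D.~Aldous and J.~A. Fill. \emph{Reversible Markov Chains and Random Walks on Graphs}. Unfinished monograph, 2002.
\bibitem[Banerjee and Lofgren(2015)]{banerjee} S.~Banerjee and P.~Lofgren. Fast bidirectional probability estimation in Markov models. In \emph{NIPS}, 2015.
\bibitem[Ben-Hamou et~al.(2017)]{bop} A.~Ben-Hamou, R.~I. Oliveira, and Y.~Peres. Estimating graph parameters with random walks. arXiv:1709.00869, 2017.
\bibitem[Canetti et~al.(1995)]{ceg} R.~Canetti, G.~Even, and O.~Goldreich. Lower bounds for sampling algorithms for estimating the average. \emph{Information Processing Letters}, 53, 1995.
\bibitem[Cheikhi and Russo(2023)]{cheikhi} D.~Cheikhi and D.~Russo. On the statistical benefits of temporal difference learning. arXiv:2301.13289, 2023.
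\bibitem[Cui et~al.(2025)]{cww} G.~Cui, H.~Wang, and Z.~Wei. Mixing time matters: Accelerating effective resistance estimation via bidirectional method. arXiv:2503.02513, 2025.
\bibitem[Cui et~al.(2026)]{cwy} G.~Cui, Z.~Wei, and M.~Yang. Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.
\bibitem[Ding et~al.(2012)]{dlp} J.~Ding, J.~R. Lee, and Y.~Peres. Cover times, blanket times, and majorizing measures. \emph{Annals of Mathematics}, 175, 2012.
\bibitem[Eisenbaum et~al.(2000)]{ekmrs} N.~Eisenbaum, H.~Kaspi, M.~B. Marcus, J.~Rosen, and Z.~Shi. A Ray--Knight theorem for symmetric Markov processes. \emph{Annals of Probability}, 28, 2000.
\bibitem[Haris et~al.(2025)]{haris} T.~Haris, F.~Spaeh, S.~Dragazis, and C.~Tsourakakis. Estimating hitting times locally at scale. In \emph{NeurIPS}, 2025. arXiv:2511.04343.
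\bibitem[Kwok et~al.(2025)]{kwy} T.~C. Kwok, Z.~Wei, and M.~Yang. On solving asymmetric diagonally dominant linear systems in sublinear time. arXiv:2509.13891, 2025.
\bibitem[Levin and Peres(2017)]{levinperes} D.~A. Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}. Second edition, AMS, 2017.
\bibitem[Oliveira and Peres(2018)]{op} R.~I. Oliveira and Y.~Peres. Random walks on graphs: new bounds on hitting, meeting, coalescing and returning. arXiv:1807.06858, 2018.
\bibitem[Peng et~al.(2021)]{peng} P.~Peng, D.~Lopatta, Y.~Yoshida, and G.~Goranci. Local algorithms for estimating effective resistance. In \emph{KDD}, 2021.
\bibitem[Raj(1956)]{raj} D.~Raj. Some estimators in sampling with varying probabilities without replacement. \emph{Journal of the American Statistical Association}, 51, 1956.
\bibitem[Yang and Tang(2023)]{yangtang} R.~Yang and J.~Tang. Efficient estimation of pairwise effective resistance. In \emph{SIGMOD}, 2023.
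\end{thebibliography}

\appendix
\section{Additional Preliminaries}\label{app:prelim}

\begin{theorem}[Generalized Second Ray--Knight Theorem; \citealp{ekmrs}, see also \citealp{dlp}]\label{thm:rk}
Start the walk at $z$, with exponential holding times of rate $d_x$ at each vertex $x$. Stop it when its total time at $z$ reaches $t$, and let $W_x$ be its total time at $x$. Let $\eta$ be an independent centered Gaussian vector with $\eta_z=0$ and $\E(\eta_x-\eta_y)^2=\Reff(x,y)$. Then the vectors
$\big(W_x+\frac12\eta_x^2\big)_{x\in V}$ and $\big(\frac12(\eta_x+\sqrt{2t})^2\big)_{x\in V}$ have the same distribution.
\end{theorem}

\begin{theorem}[Sudakov--Fernique; see \citealp{adler}]\label{thm:sf}
If centered Gaussian vectors $\xi,\xi'$ satisfy $\E(\xi_i-\xi_j)^2\le\E(\xi'_i-\xi'_j)^2$ for all $i,j$, then $\E\max_i\xi_i\le\E\max_i\xi'_i$.
\end{theorem}

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}
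\begin{proof}
Write $R=R_z$. Each $x\in Q$ is within distance $s$ of $z$, so $g(z,x)\ge R-s\ge R/2$. By \eqref{eq:green}, $\Pr_x[T_z<T_v]\ge1/2$. The strong Markov property at $T_Q$ gives (a).

For (b), apply Theorem~\ref{thm:rk} with $t=R/8$. We have $\Reff(x_i,x_j)\le|i-j|$. Comparison with standard Brownian motion on $[0,s]$, by Theorem~\ref{thm:sf}, gives $\E\max_Q\eta\le\sqrt s$. Since $\eta_z=0$ and $\eta$ is symmetric, $\E\max_Q|\eta|\le2\sqrt s$. Hence
\[
\Pr\big[\max\nolimits_Q|\eta|>\sqrt R/8\big]\le16\sqrt{s/R}\le1/8.
\]
If $|\eta_x|\le\sqrt R/8$, then $\frac12\eta_x^2\le R/128$ and $\frac12(\eta_x+\sqrt{2t})^2\ge9R/128$. Therefore
\[
\Pr\Big[\min_QW<\frac R{16}\Big]
\le\Pr\Big[\min_Q\big(W+\tfrac12\eta^2\big)<\frac{9R}{128}\Big]+\Pr\Big[\max_Q\tfrac12\eta^2>\frac R{128}\Big]\le\frac14.
\]
The time spent at $z$ before hitting $v$ is exponential with mean $R$. So the walk hits $v$ before it is stopped with probability at most $1/8$. Thus (b) holds with probability at least $5/8$.
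\end{proof}

\section{Lower Bounds on Walks and Steps}\label{app:lower}

\subsection{Preliminaries}
We reduce from estimating the Hamming weight $|b|$ of a string. The bound for that problem is standard \citep[cf.][]{ceg}. We prove the version for expected cost that we need.

\begin{lemma}\label{lem:hamming}
Let $0<\Delta<k/2$. Suppose that a randomized algorithm reads bits of $b\in\{0,1\}^k$ and, for every $b$, estimates $|b|$ within $\Delta$ with probability at least $2/3$. Then for some $b$ it reads $\Omega(\min\{k,k^2/\Delta^2\})$ bits in expectation.
\end{lemma}
\begin{proof}
Let $\bar q$ be the largest expected number of reads, and allow only $q=\lfloor30\bar q\rfloor$ reads. The success probability remains at least $19/30$. Let $D$ be the least integer above $2\Delta$ with the parity of $k$, so that $D\le\min\{k,2\Delta+2\}$. Draw $b$ uniformly among the strings of weight $(k+D)/2$, or among those of weight $(k-D)/2$. The algorithm tells the two cases apart, so the two laws of the bits it reads have total variation distance at least $8/30$. In particular $q\ge1$.

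Suppose that $q\le\xi\min\{k,k^2/\Delta^2\}$ for a small constant $\xi$. Then $qD^2/k^2\le16\xi$, and so $D/k\le4\sqrt\xi$. After $i<q$ distinct reads showing $j$ ones, the next bit is one with probability $((k\pm D)/2-j)/(k-i)$. Both values lie in $[1/4,3/4]$, and they differ by at most $2D/k$. Each read therefore adds at most $22D^2/k^2$ to the Kullback--Leibler divergence. The total is at most $352\xi$, which contradicts Pinsker's inequality for small $\xi$.
\end{proof}

The next lemma bounds the mixing time of the non-lazy walk on our graphs. A triangle at $z$ is \emph{pendant} if its other two vertices have degree two.

\begin{lemma}\label{lem:mix}
Suppose that at least half of the edges at $z$ lie in pendant triangles, and that $H(x,z)\le\sigma$ for all $x$. Then $\tmix=O(\sigma)$.
\end{lemma}
\begin{proof}
We have $P^3(z,z)\ge1/8$. So from any start, the first visit to $z$ at an even time has expectation at most $\sigma+8(3+\sigma)$. The hitting times of $z$ in the chain $P^2$ are thus at most some $\sigma'=O(\sigma)$.

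By the spectral theorem, the sequence $a_t=P^{2t}(z,z)/\pi(z)-1$ is nonnegative and nonincreasing. Apply \eqref{eq:series} to $P^2$ with target $z$, and average over $x\sim\pi$. This gives $\sum_ta_t\le\sigma'$, so $a_t\le\sigma'/t$. Reversibility and the Cauchy--Schwarz inequality give $4\|P^t(z,\cdot)-\pi\|_{TV}^2\le a_t$. Hence, for every $x$,
\[
\|P^{2t}(x,\cdot)-\pi\|_{TV}\le\Pr\nolimits_x[T_z>t]+\|P^t(z,\cdot)-\pi\|_{TV}\le\sigma/t+\tfrac12\sqrt{\sigma'/t}.\qedhere
\]
\end{proof}

\begin{definition}[Switch]
Fix two \textbf{hubs} $w,z$ and an integer $\ell\ge1$, and let $\bl=2\ell+1$. A \textbf{switch} has four legs, each a path with $\ell$ edges on new vertices. Two legs start at $w$ and two at $z$. Their far ends are the \textbf{tips}. In state $0$, one edge joins the two tips on the side of $w$, and another joins the two on the side of $z$. In state $1$, two edges match the tips on the side of $w$ with those on the side of $z$.
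\end{definition}

In state $0$ the switch consists of a cycle of length $\bl$ at each hub. In state $1$ it consists of two paths of length $\bl$ between the hubs. We use three properties.
\begin{enumerate}
\item[(S1)] Both states have the same vertices, the same degrees and $2\bl$ edges. A walk can be simulated without knowing the state until it reaches a tip.
\item[(S2)] The switch adds conductance $0$ between the hubs in state $0$, and $2/\bl$ in state $1$.
\item[(S3)] Let $\phi$ be a voltage that is harmonic at the new vertices. It is linear along each path or cycle of the switch. So in both states the switch contributes $2\bl(\phi(w)+\phi(z))$ to the sum over edges in \eqref{eq:sum}.
\end{enumerate}
In both proofs there are $k$ switches with states $b\in\{0,1\}^k$, and $s=|b|$. We first fix a small constant $a>0$, then take $C$ large and $c$ small in terms of $a$.

\subsection{Proof of Theorem~\ref{thm:lower-walks}}
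\begin{proof}
The hypotheses force $n^2\ge C/2$, so $n$ is large. Let
\[
k=\big\lceil\sqrt{nm/\sigma}\,\big\rceil,\qquad\ell=\big\lfloor a\sqrt{n\sigma/m}\big\rfloor\ge1,\qquad J=\lfloor n/16\rfloor,\qquad h=\lceil m/(8n)\rceil.
\]
Rounding changes $k$ and $\ell$ by a factor of at most two. Hence
\begin{equation}\label{eq:params}
k\ell\le2an,\qquad\frac{a\sigma}{4m}\le\frac\ell k\le\frac{a\sigma}m,\qquad\ell^2\le a^2\sigma,\qquad h\le\min\Big\{\frac\sigma C,\frac n4\Big\}.
\end{equation}

\emph{The graph.} It has hubs $w,z$, the target $v$, and four further parts.
\begin{itemize}
\item There are $k$ switches between $w$ and $z$.
\item Each hub is joined to $v$ by $k$ internally disjoint paths with $\bl$ edges.
\item Each hub has a \emph{tail}. This is a path $y_0,y_1,\dots,y_{\bl+J}$ in which $y_0$ is the hub and every $y_i$ with $i\ge\bl$ is also adjacent to $v$.
\item The \emph{trap} consists of $\lfloor n/(4h)\rfloor$ disjoint cliques of size $h$, with all their vertices adjacent to $z$.
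\end{itemize}
The trap has $n_1\in[n/8,n/4]$ vertices and $M/2$ incident edges, where $M=n_1(h+1)$. Thus $M\ge m/64$ and $M/2\le m/64+n/4$. The rest of the graph is connected and has at most $6k\bl+n/4+2\le n/2$ edges. So there are at most $n$ vertices and $m$ edges in total.

Both hubs have resistance at most $\bl/k$ to $v$, so their hitting times to $v$ are at most $2m\bl/k\le6a\sigma$. A walk in the trap reaches $z$ in $h$ expected steps. From any other vertex, a walk reaches $\{w,z,v\}$ in $O(\ell^2)$ expected steps. On a tail, this is because each move from a vertex $y_i$ with $i\ge\bl$ goes to $v$ with probability at least $1/3$. By \eqref{eq:params}, all hitting times to $v$ are at most $\sigma$.

\emph{The hitting time from $w$.} Let $\phi=g(w,\cdot)$. The paths and the tail of a hub give it conductance $\kappa/\bl$ to $v$, where $\kappa\in[k,k+1]$ does not depend on $b$. By (S2) and Kirchhoff's law at the two hubs,
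\[
\phi(w)+\phi(z)=\frac\bl\kappa,\qquad\phi(w)-\phi(z)=\frac\bl{\kappa+4s}.
\]
The two hubs have identical paths and tails. Together with (S3), this shows that the edges outside the trap contribute a fixed multiple of $\phi(w)+\phi(z)$ to \eqref{eq:sum}. The trap contributes $M\phi(z)$. Hence
\[
H(w,v)=H_0-\frac{M\bl}{2(\kappa+4s)},
\]
where $H_0$ does not depend on $b$. Let $\sigma_0=M\bl/k$. By \eqref{eq:params}, $a\sigma/128\le\sigma_0\le\sigma$. Since $\kappa+4s\le6k$, increasing $s$ by one increases $H(w,v)$ by at least $\sigma_0/(18k)$.

\emph{The source.} We place $u$ on the tail of $w$, so as to control how many walks reach the switches. Let $p_i=\Pr_{y_i}[T_w<T_v]$. Then $p_0=1$ and $p_{i+1}\ge p_i/3$. For $i\ge\bl$, a move from $y_i$ is as likely to go to $v$ as to $y_{i-1}$, so $p_{\bl+J}\le2^{-J}$. Put
\[
p^*=\min\{1,\ 100\,\varepsilon\sqrt k/\sigma_0\}.
\]
As $\varepsilon\ge2^{-n/20}$ and $\sigma_0\le2n^3$, we have $p^*>2^{-J}$. Let $u=y_i$ for the last $i$ with $p_i\ge p^*$. Then $p:=p_i$ lies in $[p^*,3p^*)$, and
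\[
H(u,v)=\E_uT_{\{w,v\}}+p\,H(w,v).
\]
Neither $p$ nor the first term depends on $b$. Given an estimate of $H(u,v)$ within $\varepsilon$, choose the value of $s$ whose hitting time is nearest to it. This recovers $s$ within
\[
\Delta=\frac{36\,\varepsilon k}{p\,\sigma_0}.
\]

\emph{The reduction.} We simulate the complete walks, and read $b_i$ only when a walk reaches a tip of switch $i$. A tip $x$ is joined to $\{w,z\}$ by two paths, of lengths $\ell$ and $\ell+1$. So $R_x\ge\ell/2$. Also $\phi(x)\le\bl/k$. By \eqref{eq:green}, a walk from $w$ reaches $x$ before $v$ with probability at most $6/k$. There are $4k$ tips, so $r$ walks from $u$ read at most $24pr$ bits in expectation, for every $b$.

If $p^*<1$, then $\Delta\le0.36\sqrt k<k/2$. Lemma~\ref{lem:hamming} gives $pr=\Omega(k)$, and hence
\[
r=\Omega(\sqrt k\,\sigma_0/\varepsilon)=\Omega\big((nm\sigma^3)^{1/4}/\varepsilon\big).
\]
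If $p^*=1$, then $p=1$ and $\Delta\ge0.36\sqrt k$. Moreover $\Delta<k/2$, because $\varepsilon\le c\sigma$. Lemma~\ref{lem:hamming} gives $r=\Omega(k^2/\Delta^2)=\Omega(\sigma^2/\varepsilon^2)$. In both cases $r=\Omega(\Psi)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower-steps}}\label{app:steps}
\begin{proof}
Let $\ell=\lfloor a\sqrt\tau\rfloor\ge1$, so that $a\sqrt\tau/2\le\ell\le am$. Define
\[
k_-=\lceil d/\ell\rceil,\qquad k_+=\lfloor m/(72\ell)\rfloor,\qquad K=\frac{m\ell}{20\varepsilon},\qquad
k=\max\big\{k_-,\ \min\{k_+,\lfloor K^{2/3}\rfloor\}\big\}.
\]
Since $d\le m/C$ and $\ell\le am$, we have $1\le k_-\le k_+$. The assumption on $\varepsilon$ gives
\[
K\ge\frac{a^2}{80c}\max\{1,d/\ell\}\ge k_-.
\]
Hence $k_-\le k\le\min\{k_+,K\}$.

\emph{The graph.} Join the hubs $w,z$ by $k$ switches and by $k$ further paths with $\bl$ edges. Join $w$ to $v$ by $d$ paths with two edges. This leaves $m_0=m-3k\bl-2d\ge3m/4$ edges. Use them for pendant triangles at $z$ and at most two pendant edges at $z$. The source is $u=z$.

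The graph has $m$ edges and $d_v=d$. By (S2), the resistance between the hubs is $\bl/(k+2s)$. Applying \eqref{eq:sum} with target $z$, and using (S3) and $d\le k\ell$, we get
\[
H(w,z)=(4d+3k\bl)\,\frac\bl{k+2s}=O(\ell^2).
\]
From any vertex, a walk reaches a hub in $O(\ell^2)$ expected steps. At least $m/2-2$ edges at $z$ lie in pendant triangles, and at most $3k+2\le m/24+2$ do not. Lemma~\ref{lem:mix} gives $\tmix=O(\ell^2)$, which is at most $\tau$ for small $a$.

\emph{The hitting time.} Every path from $z$ to $v$ passes through $w$. Applying \eqref{eq:sum} with target $w$ gives
\begin{equation}\label{eq:Hsteps}
H(u,v)=(2m_0+3k\bl)\,\frac\bl{k+2s}+H(w,v).
\end{equation}
The last term does not depend on $b$, because $g(w,\cdot)$ equals $2/d$ at every vertex that $w$ separates from $v$. Increasing $s$ by one therefore decreases $H(u,v)$ by at least $4m\ell/(9k^2)$. So an estimate of $H(u,v)$ within $\varepsilon$ recovers $s$ within
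\[
\Delta=\frac{5\varepsilon k^2}{m\ell}=\frac{k^2}{4K}\le\frac k4.
\]

\emph{The cost of a bit.} We simulate the algorithm, and read $b_i$ when a token first reaches a tip of switch $i$. Call a token \emph{climbing} if it is on a leg and has not reached a tip since it last left a hub. Give such a token potential $j^2$, where $j$ is its distance from that hub along the leg. All other tokens, including new ones, have potential zero. When a climbing token reaches a tip, we move its potential $\ell^2$ to a bank.

Whichever token is chosen, one step increases the total potential, including the bank, by at most $1$ in expectation. At a hub this is clear, and on a leg it follows from $\frac12((j+1)^2+(j-1)^2)=j^2+1$. Each newly read bit comes with a deposit of $\ell^2$. The expected number of steps is thus at least $\ell^2$ times the expected number of bits read. By Lemma~\ref{lem:hamming}, for some $b$ it is
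\[
\Omega\big(\ell^2\min\{k,\ K^2/k^2\}\big).
\]

\emph{The three regimes.} Suppose first that $K^{2/3}<k_-$. Since $K\ge1$, we have $k=k_-\ge2$, and so $k\le2d/\ell$. The minimum is $K^2/k^2$, and the bound becomes
\[
\Omega\Big(\frac{\ell^6m^2}{d^2\varepsilon^2}\Big)=\Omega\Big(\frac{\tau^3}{\pi(v)^2\varepsilon^2}\Big).
\]
Otherwise $k=\min\{k_+,\lfloor K^{2/3}\rfloor\}$. The minimum is $k$, and the bound becomes
\[
\Omega\big(\min\{m\ell,\ \ell^{8/3}(m/\varepsilon)^{2/3}\}\big)=\Omega\big(\min\{m\sqrt\tau,\ \tau^{4/3}(m/\varepsilon)^{2/3}\}\big).
\]
In both cases the expected number of steps is $\Omega(\Phi)$.
\end{proof}

\end{document}
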